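# CONVEXITY OF GROUP INVARIANT FUNCTIONS: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis showed that, in a finite-dimensional normal decomposition system with a subsystem containing the normal forms, an invariant function is convex (or closed) exactly when its restriction to the subsystem is. We prove this theorem, for arbitrary invariant functions with values in $[-\infty,+\infty]$, using one line of inner product estimates and the separation of a point from the convex hull of a compact set. The proof needs no information about the shape of the set of normal forms, and no ordering cone, Schur-type theorem, or conjugate duality. Lewis's formulae for infimal convolutions, extreme points, conjugates, and subdifferentials follow under his hypotheses in a few lines each. An example in $\ell^2$ shows that the single appeal to finite dimension cannot be removed.

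**Key words.** convexity, group invariance, normal decomposition system, Eaton triple, spectral function, subdifferential

**AMS subject classifications.** Primary, 15A45, 52A41; Secondary, 49J52, 90C25

## 1. Introduction

How much work should it take to pass from a trace inequality to a convexity theorem? In the most familiar case it takes one line. Given $x$ and $w$ in $\mathbf R^n$ and a unit vector $e$, choose an orthogonal matrix $A$ with $x+w=\|x+w\|Ae$. The Cauchy–Schwarz inequality gives

$$\|x+w\|=\langle Ae,x\rangle+\langle Ae,w\rangle\le\|x\|+\|w\|.$$

Here we decomposed the sum and used the resulting operator to move a test vector. We will see that the same step proves a much more general theorem.

That theorem is due to Lewis [10, Thm. 4.3]. It concerns a Euclidean space $X$, a closed group $\mathcal G$ of orthogonal operators, and a map $\gamma$ which selects one point from each orbit and satisfies $\langle x,w\rangle\le\langle\gamma(x),\gamma(w)\rangle$. The range $R(\gamma)$ lies in a subspace $Y$, and each point of $Y$ can be brought to its normal form by the stabilizer $\mathcal G_Y$ of $Y$. The conclusion is that a $\mathcal G$-invariant function is convex (or closed) if and only if its restriction to $Y$ is. Special cases include the theorems of von Neumann on unitarily invariant norms [12] and of Davis on functions of eigenvalues [2].

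The earlier arguments known to us follow three routes.

*Ordering.* Lewis's proof of the full theorem has four preparatory steps [10, Prop. 2.3, Thms. 2.4 and 3.3]:

1. a formula for the maximum of a linear function over an orbit;
2. a proof, using dual cones, that $R(\gamma)$ is a convex cone;
3. the convexity of $\gamma$ for the order defined by the dual cone of $R(\gamma)$;
4. a separation argument showing that invariant convex functions are isotone on $R(\gamma)$ for this order.

Jeong and Gowda [7] organize the argument, in a more general setting, around the inclusion

$$\gamma(x+w)\in\operatorname{conv}\,\mathcal G_Y\bigl(\gamma(x)+\gamma(w)\bigr),\tag{1.1}$$

which they take from [5]. This inclusion extends inequalities of Fan [4] and of Tam (see the account in [9]). The shortest derivation of it that we know is that of Larotonda and Tam [9, Cor. 3.4]. They start from Eaton's axioms, in which the first two steps are essentially assumed, and then carry out the third step and the separation. For related work see [14].

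*Projection.* Davis compares a matrix with its diagonal, an approach abstracted in [6]. In our setting this route passes through the Schur-type theorem that the orthogonal projection of $\mathcal Gx$ on $Y$ lies in $\operatorname{conv}\mathcal G_Y\gamma(x)$; see [8, 13, 11].

*Conjugacy.* Lewis's second proof, like von Neumann's, uses biduality; see also [1]. It applies only to closed functions that omit the value $-\infty$.

Our proof is closest to the first route. It retains the separation of a point from the convex hull of an orbit, a device going back to Rado [15] and to Eaton and Perlman [3]. Our observation is that the separating vector can be moved just as $e$ was moved above, after which the axioms give (1.1) immediately. Steps 1–3 then disappear, together with the order in step 4, and no other lemma takes their place. Neither the theorem nor (1.1) is new: the contribution is the shorter derivation.

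Sections 2 and 3 contain the whole proof. Section 4 recovers the companion formulae of [10], §5 examines the role of finite dimension, and §6 returns to matrices.

## 2. Normal forms

Let $X$ be a finite-dimensional real inner product space, and let $\mathcal G$ be a closed, hence compact, group of orthogonal operators on $X$. The stabilizer of a subspace $Y$ is the compact group $\mathcal G_Y=\{B\in\mathcal G\mid BY=Y\}$. The following assumption holds through §4.

**Assumption 2.1.** *The subspace $Y$ of $X$ and the map $\gamma:X\to Y$ satisfy these conditions:*

(a) *$\gamma(Ax)=\gamma(x)$ for all $x$ in $X$ and $A$ in $\mathcal G$;*

(b) *for each $x$ in $X$, the set $\mathcal G^x=\{A\in\mathcal G\mid x=A\gamma(x)\}$ is nonempty;*

(c) *$\langle x,w\rangle\le\langle\gamma(x),\gamma(w)\rangle$ for all $x$ and $w$ in $X$;*

(d) *for each $u$ in $Y$, some $B$ in $\mathcal G_Y$ satisfies $u=B\gamma(u)$.*

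Conditions (a)–(c) say that $(X,\mathcal G,\gamma)$ is a *normal decomposition system*, and (d) adds that $(Y,\mathcal G_Y,\gamma|_Y)$ is one too. Together they are Assumption 4.1 of [10]. (When $Y$ is the span of $R(\gamma)$, condition (d) is now known to be automatic [9, Thm. 3.2]. We do not use this.)

As in [10], we note two immediate consequences. By (b), $\gamma$ preserves norms, so expanding the squares and using (c) gives

$$\|\gamma(x)-\gamma(w)\|^2\le\|x-w\|^2.\tag{2.1}$$

By (d), any $\mathcal G_Y$-invariant function $h$ on $Y$ satisfies

$$(h\circ\gamma)|_Y=h.\tag{2.2}$$

A function $f$ with values in $[-\infty,+\infty]$ is called *convex*, or *closed*, when its epigraph $\operatorname{epi}f=\{(x,r)\mid r\in\mathbf R,\ f(x)\le r\}$ has that property.

We import one textbook fact. It holds because the convex hull of a compact set is compact, and so can be strictly separated from any outside point [16, Thm. 17.2 and Cor. 11.4.2].

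**Fact 2.2 (separation).** *Let $S$ be a compact subset of $Y$ and let $p$ be a point of $Y$. If for each $u$ in $Y$ some $v$ in $S$ satisfies $\langle u,p\rangle\le\langle u,v\rangle$, then $p\in\operatorname{conv}S$.*

## 3. Reduction of convexity

**Lemma 3.1 (triangle inclusion).** *Given $x$ and $w$ in $X$ and scalars $s,t\ge0$, put*

$$z=sx+tw\qquad\text{and}\qquad y=s\gamma(x)+t\gamma(w).$$

*Then $\gamma(z)\in\operatorname{conv}\mathcal G_Yy$.*

*Proof.* Let $u\in Y$. Write $z=A\gamma(z)$ with $A$ in $\mathcal G$, and $u=B\gamma(u)$ with $B$ in $\mathcal G_Y$. Since $\gamma(Au)=\gamma(u)$, condition (c) gives

$$\boxed{\ \langle u,\gamma(z)\rangle=s\langle Au,x\rangle+t\langle Au,w\rangle\le\langle\gamma(u),y\rangle=\langle u,By\rangle.\ }\tag{3.1}$$

Now apply Fact 2.2 to the compact set $\mathcal G_Yy$. $\square$

**Theorem 3.2 (convexity and closedness).** *Under Assumption 2.1, let $h:Y\to[-\infty,+\infty]$ be $\mathcal G_Y$-invariant. Then $h\circ\gamma$ is convex if and only if $h$ is convex, and closed if and only if $h$ is closed. Consequently a $\mathcal G$-invariant function $f:X\to[-\infty,+\infty]$ has either property exactly when $f|_Y$ has it.*

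*Proof.* Let $h$ be convex. Take $(x,\alpha)$ and $(w,\beta)$ in $\operatorname{epi}(h\circ\gamma)$ and $s,t\ge0$ with $s+t=1$. The level set

$$L=\{v\in Y\mid h(v)\le s\alpha+t\beta\}$$

is convex and $\mathcal G_Y$-invariant, and it contains $s\gamma(x)+t\gamma(w)$ because $\operatorname{epi}h$ is convex. By Lemma 3.1 it contains $\gamma(sx+tw)$. Thus $\operatorname{epi}(h\circ\gamma)$ is convex.

If $h$ is closed then so is $h\circ\gamma$, since $\gamma$ is continuous by (2.1). Both converses follow from (2.2). For the last statement, $f=f|_Y\circ\gamma$ by (b). $\square$

This completes the proof of Lewis's theorem.

The saving occurs at the right-hand end of (3.1). The ordering route evaluates the maximum of $\langle u,\cdot\rangle$ over $\mathcal G_Yy$, namely $\langle\gamma(u),\gamma(y)\rangle$. To identify this with $\langle\gamma(u),y\rangle$ it needs $\gamma(y)=y$, and hence the convexity of $R(\gamma)$. But Fact 2.2 asks for just one sufficiently good point of the orbit, and the decomposition of $u$ supplies one. We never need to know whether $y$ is a normal form.

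## 4. Further reductions

The four theorems in this section are Theorems 4.8, 5.5, 4.4, and 4.5 of [10]. The first two are proved there by two more separation arguments. Lemma 3.1 replaces both.

Recall that $(h\,\square\,p)(y)=\inf\{h(u)+p(v)\mid u+v=y\}$.

**Theorem 4.1 (infimal convolution).** *If $h,p:Y\to(-\infty,+\infty]$ are convex and $\mathcal G_Y$-invariant, then $(h\,\square\,p)\circ\gamma=(h\circ\gamma)\,\square\,(p\circ\gamma)$.*

*Proof.* If $z=x+w$, then Lemma 3.1 gives $\gamma(z)=T\gamma(x)+T\gamma(w)$ for some convex combination $T$ of operators in $\mathcal G_Y$. On $Y$ we have $h\circ T\le h$ and $p\circ T\le p$, which proves the inequality "$\le$".

Conversely, suppose $\gamma(z)=u+v$ with $u$ and $v$ in $Y$, and take $A$ in $\mathcal G^z$. Then $z=Au+Av$, while $h(\gamma(Au))=h(u)$ and $p(\gamma(Av))=p(v)$ by (a) and (2.2). This proves "$\ge$". $\square$

**Theorem 4.2 (extreme points).** *If $C\subset Y$ is convex and $\mathcal G_Y$-invariant, then $D=\gamma^{-1}(C)$ is convex and $\operatorname{ext}D=\gamma^{-1}(\operatorname{ext}C)$.*

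*Proof.* Convexity is immediate from Lemma 3.1. Let $z\in D$ and $A\in\mathcal G^z$. If $\gamma(z)$ is the midpoint of distinct points $u$ and $v$ of $C$, then $z$ is the midpoint of the distinct points $Au$ and $Av$ of $D$.

Conversely, let $\gamma(z)$ be extreme in $C$, and let $z=(x+w)/2$ with $x$ and $w$ in $D$. By Lemma 3.1, $\gamma(z)$ is a convex combination of points $(B\gamma(x)+B\gamma(w))/2$ with $B$ in $\mathcal G_Y$. All the points $B\gamma(x)$ and $B\gamma(w)$ lie in $C$, so $\gamma(z)=B\gamma(x)=B\gamma(w)$ for some $B$. Hence $\|z\|=\|x\|=\|w\|$, and the parallelogram law gives $x=w$. $\square$

The remaining results require no convexity. We write $f^*(w)=\sup_x\{\langle x,w\rangle-f(x)\}$ and, where $f(x)$ is finite,

$$\partial f(x)=\{w\mid f(x)+f^*(w)=\langle x,w\rangle\}.$$

For a function on $Y$, both operations are taken within $Y$.

**Theorem 4.3 (conjugacy).** *If $h:Y\to[-\infty,+\infty]$ is $\mathcal G_Y$-invariant, then $(h\circ\gamma)^*$ agrees with $h^*$ on $Y$, and $(h\circ\gamma)^*=h^*\circ\gamma$ on $X$.*

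*Proof.* Put $f=h\circ\gamma$. Given $u$ in $Y$, write $u=B\gamma(u)$ with $B$ in $\mathcal G_Y$. For every $x$ in $X$, condition (c) gives

$$\langle x,u\rangle-f(x)\le\langle B\gamma(x),u\rangle-h(B\gamma(x))\le h^*(u).$$

Thus $f^*(u)\le h^*(u)$, and the reverse inequality follows from (2.2). An orthogonal change of variable shows that $f^*$ is $\mathcal G$-invariant, so $f^*=f^*\circ\gamma=h^*\circ\gamma$. $\square$

For subgradients we need the case of equality in (c). The next lemma is a quantitative two-point version of Lewis's argument for [10, Thm. 2.2]. Once again we decompose the sum.

**Lemma 4.4 (simultaneous decomposition).** *For any $x$ and $w$ in $X$ and any $A$ in $\mathcal G^{x+w}$,*

$$\tfrac12\|x-A\gamma(x)\|^2\le\langle\gamma(x),\gamma(w)\rangle-\langle x,w\rangle,$$

*and likewise with $x$ and $w$ exchanged. In particular, equality in* (c) *implies $\mathcal G^x\cap\mathcal G^w\ne\emptyset$.*

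*Proof.* The point $x'=A\gamma(x)$ lies in the orbit of $x$, so $\gamma(x')=\gamma(x)$ and $\|x'\|=\|x\|$. Applying (c) twice,

$$\langle x,x+w\rangle\le\langle\gamma(x),\gamma(x+w)\rangle=\langle x',x+w\rangle\le\langle x',x\rangle+\langle\gamma(x),\gamma(w)\rangle.$$

It remains to note that $\|x\|^2-\langle x',x\rangle=\frac12\|x-x'\|^2$. $\square$

**Theorem 4.5 (subdifferentials).** *Let $h:Y\to(-\infty,+\infty]$ be $\mathcal G_Y$-invariant and finite at $\gamma(x)$. Then $w\in\partial(h\circ\gamma)(x)$ if and only if $\gamma(w)\in\partial h(\gamma(x))$ and $\mathcal G^x\cap\mathcal G^w\neq\emptyset$. Moreover,*

$$\partial(h\circ\gamma)(x)=\mathcal G^x\,\partial h(\gamma(x)).$$

*Proof.* Put $f=h\circ\gamma$. For $A$ in $\mathcal G^x$ and $u$ in $Y$ we have $\langle x,Au\rangle=\langle\gamma(x),u\rangle$, and $f^*(Au)=h^*(u)$ by Theorem 4.3. Hence

$$Au\in\partial f(x)\iff u\in\partial h(\gamma(x)).$$

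Both assertions follow once we know that $\mathcal G^x\cap\mathcal G^w$ is nonempty for every $w$ in $\partial f(x)$. Given such a $w$, take $A'$ in $\mathcal G^w$. Since $f(A'\gamma(x))=f(x)$,

$$\langle\gamma(x),\gamma(w)\rangle=\langle A'\gamma(x),w\rangle\le f(x)+f^*(w)=\langle x,w\rangle.$$

Thus equality holds in (c), and Lemma 4.4 applies. $\square$

## 5. The role of dimension

Finite dimension and the closedness of $\mathcal G$ entered §3 only in the application of Fact 2.2. The same proof therefore gives the following variant; compare [7, Thm. 3.2] for the first case and [1] for the second.

**Proposition 5.1.** *Let $X$ be a real Hilbert space, $Y$ a closed subspace, and $\mathcal G$ any group of surjective linear isometries of $X$. Suppose that $\gamma:X\to Y$ satisfies* (a)–(d), *and that $h:Y\to[-\infty,+\infty]$ is convex and $\mathcal G_Y$-invariant. If $Y$ is finite dimensional, or if $h$ is closed, then $h\circ\gamma$ is convex.*

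*Proof.* By (a) and (d), $\mathcal G_Yy=\{v\in Y\mid\gamma(v)=\gamma(y)\}$ for each $y$ in $Y$. This set is bounded, and closed by (2.1). If $Y$ is finite dimensional it is therefore compact, and §3 applies unchanged.

If instead $h$ is closed, use the notation of §3. The level set $L$ is closed and convex and contains $\mathcal G_Yy$. By (3.1), no vector $u$ in $Y$ satisfies $\langle u,\gamma(z)\rangle>\sup_{v\in L}\langle u,v\rangle$. The Hilbert space separation theorem then gives $\gamma(z)\in L$. $\square$

Without either hypothesis the conclusion can fail.

**Example 5.2 (sequences).** Let $X$ be complex $\ell^2$, indexed by $n\ge1$, with inner product $\operatorname{Re}\sum x_n\overline{w_n}$. Let $\mathcal G$ consist of the multiplications by unimodular sequences, let $Y$ be real $\ell^2$, and put $\gamma(x)=(|x_n|)$. Then $\mathcal G_Y$ is the group of sign changes, and (a)–(d) hold.

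The set

$$C=\{y\in Y\mid\text{the sequence }(2^ny_n)\text{ takes finitely many values}\}$$

is a $\mathcal G_Y$-invariant linear subspace. The function $h$ equal to $0$ on $C$ and $+\infty$ elsewhere is thus convex and invariant. Now $h\circ\gamma$ vanishes at $x=(2^{-n}e^{i/n})$ and at $\bar x$, but equals $+\infty$ at their midpoint $(2^{-n}\cos(1/n))$. Hence $h\circ\gamma$ is not convex.

Theorem 3.2 therefore does not follow from (a)–(d) alone. Every proof of it must use finite dimension somewhere, as ours does in Fact 2.2.

## 6. Consequences for matrix functions

Write $\lambda(x)$ for the eigenvalues of a real symmetric or Hermitian matrix, and $\sigma(x)$ for the singular values of a rectangular matrix, both in nonincreasing order. For these maps condition (c) is given by the classical trace inequalities

$$\operatorname{tr}(xw)\le\langle\lambda(x),\lambda(w)\rangle,\qquad\operatorname{Re}\operatorname{tr}(x^*w)\le\langle\sigma(x),\sigma(w)\rangle;\tag{6.1}$$

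see [12] and the references in [10, §7].

**Corollary 6.1 (eigenvalues and singular values).**

(i) *If $h:\mathbf R^n\to[-\infty,+\infty]$ is invariant under permutations, then $h\circ\lambda$ is convex (respectively, closed) on the $n\times n$ real symmetric or Hermitian matrices exactly when $h$ is.*

(ii) *If $l=\min\{m,n\}$ and $h:\mathbf R^l\to[-\infty,+\infty]$ is invariant under signed permutations, then $h\circ\sigma$ is convex (respectively, closed) on the real or complex $m\times n$ matrices exactly when $h$ is.*

*Proof.* Let $Y$ be the real diagonal matrices, identified with their diagonals. In (i), take $\gamma=\operatorname{Diag}\lambda$ and the group of orthogonal or unitary similarities. In (ii), take $\gamma=\operatorname{Diag}\sigma$ and the group of maps $x\mapsto uxv$ with $u$ and $v$ orthogonal or unitary.

Condition (a) is clear, (b) is the spectral or singular value decomposition, and (c) is (6.1). For (d), sort the diagonal by a permutation in (i) and by a signed permutation in (ii). Finally, $h=h\circ\gamma$ on $Y$, so $h$ is $\mathcal G_Y$-invariant and Theorem 3.2 applies. $\square$

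The convexity statement in (i) is essentially Davis's theorem [2]. For norms, (ii) gives von Neumann's theorem [12].
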